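# Upper Confidence Limits for the Minimum Normal Mean under the Tree-Order Restriction: Optimal Accuracy at Every Configuration of Bounded Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the tree-order model a normal control mean $\mu_0$ is known not to exceed any of $s$ treatment means. Maximum likelihood uses this information in a way that can drive its estimate of $\mu_0$ to $-\infty$. We determine how much the treatments reveal about $\mu_0$ when such underestimation is forbidden. The variance is known, the treatment samples have a common size, and the control sample may have any size, including zero.

Suppose that the treatment means lie within $M$ standard errors of one another. We find, up to a constant factor, the best accuracy that a permutation-invariant upper confidence limit can have at each such configuration. It is determined by the control sample size and the lowest eigenvalue of an explicit tridiagonal matrix. One randomized limit, valid on the whole parameter space, attains this accuracy at all such configurations at once. The factor depends on $M$ and the error probabilities, but not on $s$. For bounded range, this yields a necessary and sufficient condition for consistent estimation without downward drift. If the range may grow, however slowly, and there is no control sample, no limit is simultaneously optimal in this sense.

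## 1. INTRODUCTION

Let $\bar X_i\sim N(\mu_i,\sigma^2/n_i)$, $i=0,\dots,s$, be independent sample means from one control population and $s$ treatment populations, subject to the tree-order restriction
$$\mu_0\le\mu_i,\qquad i=1,\dots,s.\tag{1.1}$$
We assume that $\sigma$ is known and that $n_1=\dots=n_s=n$. Take $\sigma/\sqrt n$ as the unit and write $n_0$ for $n_0/n$. The data are then $X_0\sim N(\mu_0,1/n_0)$ and $X_i\sim N(\mu_i,1)$. We allow $n_0=0$, meaning that $X_0$ is absent.

For $n_0>0$ the maximum likelihood estimator (MLE) of $\mu_0$ is
$$\hat\mu_0=\min_{S\subseteq\{1,\dots,s\}}\frac{n_0X_0+\sum_{i\in S}X_i}{n_0+|S|}.$$
Lee (1988) showed that it diverges to $-\infty$ as $s\to\infty$ if the means and sample sizes stay bounded. Alternatives were proposed by Hwang and Peddada (1994) and Cohen and Sackrowitz (2002). Chaudhuri and Perlman [CP] (2005) introduced bias corrections, and [CP] (2007) gave conditions for boundedness and consistency of the MLE and of the Cohen–Sackrowitz estimator.

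Those consistency conditions include $n_0\to\infty$, in which case $X_0$ alone is consistent. They leave open how much the treatments themselves can tell us about $\mu_0$, and whether this information can be extracted without Lee's phenomenon.

The treatments bound $\mu_0$ only from above, so the question is one-sided. An *upper limit of level $\alpha$* is a possibly randomized statistic $U\in(-\infty,\infty]$ such that
$$\Pr_\mu[U<\mu_0]\le\alpha\quad\text{for every }\mu\text{ satisfying (1.1)}.\tag{1.2}$$
For $\alpha=1/2$ this is an estimator without negative median bias. We call $U$ *symmetric* if its distribution given the data is unchanged when $X_1,\dots,X_s$ are permuted. Symmetry excludes rules that know in advance which treatments have the smallest means.

To describe the answer, let $\theta=\min_{i\ge1}\mu_i$ and call $\max_{i\ge1}\mu_i-\theta$ the *range* of $\mu$. Let $G$ be the empirical distribution of $\mu_1,\dots,\mu_s$, and let $N$ be the number of its atoms. Let $P_0,\dots,P_N$ be its monic orthogonal polynomials and $h_k=\int P_k^2\,dG$, so that $h_N=0$. With $\phi$ the standard normal density and $f=G*\phi$, put
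$$\tau_j=j!\left(\min_Q\int Q(x)^2\,\frac{\phi(x-\theta)^2}{f(x)}\,dx\right)^{-1/2},\qquad \varepsilon_k=\frac{\tau_{2k+1}}{\sqrt s},\tag{1.3}$$
where $Q$ runs over the monic polynomials of degree $j$. Define
$$\delta=\min_{q=\sum_{k<N}\gamma_kP_k\ne0}\ \frac{\mathcal B(q)+\sum_k\varepsilon_k\gamma_k^2}{\int q^2\,dG},\qquad \mathcal B(q)=\int(u-\theta)q^2\,dG,\tag{1.4}$$
$$\Delta=\min\{n_0^{-1/2},\ \theta+\delta-\mu_0\}.\tag{1.5}$$
Thus $\theta+\delta$ is the lowest eigenvalue of $J+\operatorname{diag}(\varepsilon_k/h_k)$, where $J$ is the tridiagonal Jacobi matrix of $G$.

We prove that $\Delta$ is the attainable accuracy at every $\mu$ of range at most $M$. Every symmetric upper limit, even one designed for that particular $\mu$, satisfies
$$\Pr_\mu[U<\mu_0+c_*\Delta]\le\alpha+\beta$$
(Theorem 3.3). A single symmetric upper limit, depending on neither $M$ nor $\beta$, satisfies
$$\Pr_\mu[U>\mu_0+C_*\Delta]\le\beta$$
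(Theorem 4.4). The positive constants depend only on $M,\alpha,\beta$. Both statements hold for all $s$ and $n_0$, with no smoothness, separation or sparsity assumption. Section 5 derives the consistency criterion, shows that the bound on the range cannot be dropped, and evaluates $\delta$ in examples.

The construction rests on the fact that $\sum\mu_ir(\mu_i)/\sum r(\mu_i)\ge\mu_0$ for any weight function $r\ge0$ with positive sum. For suitable $r$, both sums can be estimated without bias. Choosing $r$ from the data is again a minimization over many noisy quantities, and the main task is to show that here it costs only a constant factor. We make no attempt to obtain practical constants.

The closest earlier work is that of Carpentier, Delattre, Roquain and Verzelen (2021). They found the minimax rate for estimating $\theta$ when a given number of means equal $\theta$, and they adapted to that number. The rate is $(\log s)^{-3/2}$ when the number is $s/2$. They also use unbiased estimators of polynomial-type functions. Their results allow unbounded range, but describe the worst case over a class rather than each configuration.

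For random means, Goldenshluger and Tsybakov (2004) and Brunel, Klusowski and Yang (2021) estimate the endpoint at a rate near $(\log s)^{-1/2}$ under tail conditions. Confidence limits for a minimum mean based on selection or pooling appear in Chernozhukov, Lee and Rosen (2013), Kaufmann, Koolen and Garivier (2018), and Kim and Ramdas (2025).

Three ideas are borrowed. Judging a confidence procedure separately at each parameter point follows Cai, Low and Xia (2013). Moment matrices and quadrature were applied to normal mixtures by Lindsay (1989) and Wu and Yang (2020). The permanent bound in Lemma 3.2 adapts an argument of Han and Niles-Weed (2024).

## 2. UNBIASED ESTIMATORS AND ORTHOGONAL POLYNOMIALS

In this section $G$ is any probability measure with $N<\infty$ atoms in $I=[-R,R]$, $R\ge1$, and $\theta$ is its least atom. We keep the notation of (1.3) and (1.4). Constants denoted by $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $R$. By translation, the results apply to any interval of length $2R$.

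Write $\phi_u(x)=\phi(x-u)$. A function $T\in L^2(f)$ is an unbiased estimator of the entire function $p(u)=\int T\phi_u$ and is determined by it, so we write $T=T_p$. These functions $p$ form a Hilbert space $\mathcal H$ with norm and reproducing kernel
$$\|p\|^2=\int T_p^2f,\qquad K(u,v)=\int\frac{\phi_u\phi_v}{f}.$$
Expansion in Hermite polynomials gives the Bargmann isometry
$$\int T_p^2\phi_v=\|p\|_v^2:=\sum_{i\ge0}\frac{p^{(i)}(v)^2}{i!}=\frac1\pi\int_{\mathbb C}|p(z)|^2e^{-|z-v|^2}\,dA(z).$$
Hence $\mathcal H$ consists of all real entire $p$ for which $\|p\|^2=\int\|p\|_v^2\,dG(v)$ is finite. Completing the square gives
$$\|p\|_v=e^{-(v-c)^2/2}\,\big\|p\,e^{(v-c)(z-c)}\big\|_c.\tag{2.1}$$

For $c\in I$ define
$$\tau_j(c)=\min\{\|(z-c)^jg\|:\ g\text{ real entire},\ g(c)=1\}.\tag{2.2}$$
The constraint says that $\int TQ\phi_c=j!$ for every monic $Q$ of degree $j$. The optimal $T$ is therefore proportional to $Q\phi_c/f$, where $Q$ minimizes $\int Q^2\phi_c^2/f$. In particular $\tau_j(\theta)=\tau_j$.

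For $a\in I^j$ let $\Pi_a(z)=\prod_i(z-a_i)$, and put $\lambda_j=4R+\sqrt j/10$. Since $|\log(1-x)+x|\le|x|^2$ for $|x|\le1/2$,
$$\left|\log\left|\frac{\Pi_a(z)}{(z-c)^j}\right|\right|\le\frac{|\sum_i(a_i-c)|}{\lambda_j}+400R^2\qquad\text{if }|z-c|\ge\lambda_j.\tag{2.3}$$

**Lemma 2.1.** *Let $c\in I$, $j\ge1$, and let $g$ be real entire.*

(a) $\|(z-c)^{j-1}g\|\le j^{-1/2}\|(z-c)^jg\|$. *Hence $\tau_j(c)\ge\sqrt j\,\tau_{j-1}(c)$.*

(b) *If $a\in I^j$ has average $c$, then $\|(z-c)^jg\|\lesssim\|\Pi_ag\|$.*

(c) *$\tau_j(c)\asymp\tau_j$ and $\sqrt{j!}\lesssim\tau_j\le C^{j+1}\sqrt{j!}$. These also hold for $j=0$.*

*Proof.* By (2.1) it suffices to prove (a) and (b) for the norm $\|\cdot\|_c$. In that norm the powers $(z-c)^i$ are orthogonal with squared norms $i!$, which gives (a).

The powers remain orthogonal on the region $|z-c|\ge\lambda_j$. This region therefore carries a fraction at least $\Pr[\mathrm{Gamma}(j+1)\ge\lambda_j^2]\gtrsim1$ of $\|(z-c)^jg\|_c^2$. Now (2.3) gives (b).

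For (c), let $c'=c+d\in I$. The map $p\mapsto p(z-d)e^{d(z-c')}$ takes competitors for $\tau_j(c)$ to competitors for $\tau_j(c')$. It multiplies $\|p\|_v^2$ by $e^{2d(v-c)-d^2}\asymp1$. The lower bound on $\tau_j$ follows from (a), since (2.1) gives $\tau_0\gtrsim1$. For the upper bound take $g=1$. ∎

The next lemma shows that extremal functions in $\mathcal H$ behave on $I$ like polynomials, with constants that do not depend on the degree. Let $\mathcal L_a$ be the span of the divided differences $K([a_1,\dots,a_i],\cdot)$, $i\le j$. Its orthogonal complement consists of the members of $\mathcal H$ divisible by $\Pi_a$.

**Lemma 2.2.** *Let $a\in I^j$.*

(a) *If $j\ge1$ and $b\in I^{j-1}$, then $\mathcal L_a$ contains a function $\Pi_b\psi$ with $\psi\asymp1$ on $I$.*

(b) *There is a positive function $\kappa_a$ on $I\times\mathbb R$ such that $\Pi_a\kappa_a(u,\cdot)\in\mathcal H$ and*
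$$g(u)=\langle\Pi_ag,\ \Pi_a\kappa_a(u,\cdot)\rangle\quad\text{whenever }\Pi_ag\in\mathcal H.\tag{2.4}$$
*For $u,v\in I$ it satisfies $\kappa_a(u,v)\asymp\kappa_a(0,0)\lesssim\tau_j^{-2}$.*

*Proof.* For $a,b\in\mathbb R^j$ let
$$D(a,b)=\det\big[K([a_1,\dots,a_i],[b_1,\dots,b_l])\big]_{i,l\le j},$$
with $D=1$ when $j=0$. For distinct nodes this equals $\det[K(a_i,b_l)]/(V(a)V(b))$, where $V$ is the Vandermonde determinant.

Write $f=\phi e^\Lambda$. The derivative $\Lambda'$ is a posterior mean, so it takes values in $I$. We have
$$K(u,v)=e^{-(u^2+v^2)/2}\int e^{ux}e^{vx}e^{-\Lambda(x)}\phi(x)\,dx.$$
We use the formula of Harish-Chandra (1957) and Itzykson and Zuber (1980):
$$\det[e^{a_ix_l}]=d_j\,V(a)V(x)\,E\exp\operatorname{tr}\{\mathsf A\operatorname{diag}(x)\}.$$
Here $d_j>0$, and $\mathsf A$ is $\operatorname{diag}(a)$ conjugated by a Haar unitary matrix. Apply Andréief's identity to $\det[K(a_i,b_l)]$, and then apply this formula to both resulting determinants.

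The weight $V(x)^2\prod\phi(x_l)$ is proportional to the eigenvalue density of a Hermitian matrix $H$ with density proportional to $e^{-\operatorname{tr}H^2/2}$. Taking $H$ independent of $\mathsf A$ and $\mathsf B=\operatorname{diag}(b)$, we obtain, for some $d_j'>0$,
$$\begin{aligned}D(a,b)&=d_j'\,e^{-(|a|^2+|b|^2)/2}\,E\exp\operatorname{tr}\{H(\mathsf A+\mathsf B)-\Lambda(H)\}\\&=d_j'\,e^{-|a|^2/2}\,E\exp\operatorname{tr}\{(H+\mathsf B)\mathsf A-\Lambda(H+\mathsf B)\}.\end{aligned}$$
This extends to repeated nodes by continuity. The derivative of the last exponent in $b_l$ is $\mathsf A_{ll}-\Lambda'(H+\mathsf B)_{ll}$. If $a\in I^j$, both terms lie in $I$. Hence
$$D(a,b)>0,\qquad|\partial_{b_l}\log D(a,b)|\le2R\qquad(a\in I^j,\ b\in\mathbb R^j).\tag{2.5}$$

Let $b\in I^{j-1}$. By Newton's interpolation formula and column operations, $\Pi_b(v)D(a,(b,v))$ is the determinant defining $D$ with its last column replaced by $K([a_1,\dots,a_i],v)$, $i\le j$. It therefore belongs to $\mathcal L_a$. Dividing by $D(a,(b,0))$ and using (2.5) proves (a).

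For (b), put $\kappa_a(u,v)=D((a,u),(a,v))/D(a,a)$. The same expansion shows that $\Pi_a\kappa_a(u,\cdot)-K([a,u],\cdot)\in\mathcal L_a$. The divided difference of $\Pi_ag$ at $(a,u)$ is $g(u)$, so (2.4) follows. By symmetry and (2.5), all values of $\kappa_a$ on $I^2$ are comparable. Finally let $c$ be the average of $a$, or any point of $I$ if $j=0$. By (2.4) and Lemma 2.1,
$$\kappa_a(c,c)=\|\Pi_a\kappa_a(c,\cdot)\|^2\gtrsim\tau_j^2\,\kappa_a(c,c)^2.\qquad∎$$

Take $a=(c,\dots,c)$. By (2.4) and the Cauchy–Schwarz inequality, the minimizer in (2.2) is $\psi_{j,c}=\kappa_a(c,\cdot)/\kappa_a(c,c)$. Thus
$$\psi_{j,c}>0\ \text{ on }\mathbb R,\qquad\psi_{j,c}\asymp1\ \text{ on }I.\tag{2.6}$$

**Lemma 2.3.** *Let $j\ge1$ and $p_r=(z-c)^{j-r}\psi_{j,c}$, $0\le r\le j$. Then*
$$\|p_r\|\le(e/j)^{r/2}\tau_j(c),\qquad|T_{p_r}(x)|\le C^j\,\tau_j(c)\,e^{x^2/4000}/\sqrt{r!}.$$

*Proof.* The first bound follows from Lemma 2.1(a) and $j!/(j-r)!\ge(j/e)^r$.

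We have $T_{p_0}=Q\phi_c/f$ with $\deg Q=j$. Since $\phi_c^2/f\gtrsim e^{-x^2}$, it follows that $\int Q^2e^{-x^2}dx\lesssim\tau_j(c)^2$. For each fixed $\eta>0$, Mehler's formula for Hermite polynomials gives $Q(x)^2\le C_\eta^j\,e^{\eta x^2}\int Q^2e^{-y^2}dy$. Also $\phi_c/f\lesssim e^{2R|x|}$. Therefore
$$|T_{p_0}(x)|\le C^j\tau_j(c)\,e^{(x-c)^2/8000}.$$

Let $r\ge1$. The moments of $T_{p_0}\phi_c$ of order less than $r$ vanish, so its $r$-fold integrals from $+\infty$ and from $-\infty$ agree. Integration by parts identifies this integral with $(-1)^rT_{p_r}\phi_c$. Thus, for $x\ge c$,
$$T_{p_r}(x)=\int_0^\infty\frac{y^{r-1}}{(r-1)!}\,T_{p_0}(x+y)\,e^{-(x-c)y-y^2/2}\,dy,$$
and the reflected formula holds, up to sign, for $x\le c$. The second bound now follows from $\int_0^\infty y^{r-1}e^{-y^2/4}dy/(r-1)!\le C^r/\sqrt{r!}$. ∎

We turn to the polynomials $P_k$. Their zeros lie in the convex hull of the atoms of $G$ and interlace. They satisfy $P_{i+1}=(u-\alpha_i)P_i-(h_i/h_{i-1})P_{i-1}$, with $\alpha_i\in I$ and $h_i\le R^2h_{i-1}$. Put $\nu_k=h_k/\varepsilon_k$. By Lemma 2.1,
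$$\nu_{k+1}\le\frac{R^2}{2k+2}\,\nu_k,\qquad s^{-1/2}\lesssim\min_{k<N}\nu_k^{-1}\le\delta\lesssim1.\tag{2.7}$$

Let $\Sigma_k$ be the sum of the zeros of $P_k$. Call $c\in I$ *$k$-central* if $|kc-\Sigma_k|\le C_1\sqrt{k+1}$, where the constant $C_1=C_1(R)$ is fixed in Section 4. For $q=\sum_{i\le k}q_i(u-c)^i$ define
$$|q|^2=|q|_{k,c}^2=\sum_{i\le k}q_i^2\,\lambda_k^{2(i-k)}.\tag{2.8}$$
This is the mean of $|q(z)|^2/\lambda_k^{2k}$ over the circle $|z-c|=\lambda_k$. If $c$ is $k$-central, (2.3) shows that it is comparable to the mean of $|q(z)/P_k(z)|^2$. In particular $|P_k|_{k,c}\lesssim1$.

**Lemma 2.4.** *Let $k<N$, let $c$ be $k$-central, let $t\in I$, and let $q=\sum_{i\le k}\gamma_iP_i$. Then*

(a) $|q|^2\lesssim h_k^{-1}\int q^2\,dG$;

(b) $|q|^2\lesssim\gamma_k^2+\{(k+1)h_k\}^{-1}\int(u-t)^2q^2\,dG$;

(c) $\sum_i\varepsilon_i\gamma_i^2\lesssim\varepsilon_k|q|^2$.

*Proof.* Write $\lambda=\lambda_k$. The circle is at distance at least $\lambda/2\ge2R$ from $I$. By interlacing, $P_{i-1}/P_i$ is a convex combination of functions $1/(z-y)$ with $y\in I$. This and the recurrence give $\lambda/2\le|P_i/P_{i-1}|\le2\lambda$ on the circle.

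(a) We have $|q/P_k|\le\sum_i|\gamma_i|(2R)^{i-k}$ on the circle. Apply the Cauchy–Schwarz inequality, using $h_i\ge R^{2(i-k)}h_k$.

(b) Write $(u-t)q=\gamma_kP_{k+1}+\tilde q$, where $\deg\tilde q\le k$ and $\int\tilde q^2dG\le\int(u-t)^2q^2dG$. On the circle, $|q/P_k|\le4|\gamma_k|+(2/\lambda)|\tilde q/P_k|$. Apply (a) to $\tilde q$ and use $\lambda^2\gtrsim k+1$.

(c) Let $S_i$ be the quotient on dividing $q$ by $P_i$. Then
$$\gamma_i=\frac1{h_i}\int S_iP_i^2\,dG,\qquad S_i(u)=\frac1{2\pi\mathrm i}\oint\frac{q(z)\,dz}{P_i(z)(z-u)}.\tag{2.9}$$
Hence $|\gamma_{k-r}|\lesssim(2\lambda)^r|q|$. Lemma 2.1(a) gives $\varepsilon_{k-r}\le\{e/(2k+1)\}^r\varepsilon_k$. The sum $\sum_{r\le k}\{4e\lambda_k^2/(2k+1)\}^r$ is bounded in $k$, because its ratio tends to $e/50$. ∎

**Lemma 2.5.** *If $k<N$, $A\ge1$ and $\nu_{k+1}\le A$, then some nonzero $q=\sum_{i\le k}\gamma_iP_i$ satisfies*
$$\mathcal B(q)+\varepsilon_k\gamma_k^2\lesssim A\delta\int q^2\,dG.$$

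*Proof.* By (2.7), $\nu_i\lesssim A$ for all $i>k$. Take a minimizer in (1.4) with unit norm in $L^2(G)$. Its terms of degree above $k$ have squared norm $\sum_{i>k}\nu_i\varepsilon_i\gamma_i^2\le CA\delta$. If $CA\delta\le1/2$, delete these terms. The remaining polynomial has squared norm at least $1/2$, $\mathcal B\le2\delta+4RCA\delta$, and $\varepsilon_k\gamma_k^2\le\delta$. If $CA\delta>1/2$, take $q=1$. ∎

## 3. A LOWER BOUND FOR ALL SYMMETRIC LIMITS

We first move the support of $G$ to the right by a multiple of $\delta$ while barely changing $f$.

**Proposition 3.1.** *Suppose that $\theta=0$ and that the range is at most $M$, where $M\ge1$. Let $R=M+1$ and $0<t\le1$. There is a finite nonnegative measure $G'$ on $[t,R]$ such that $\chi^2=\int(G'*\phi-f)^2/f$ satisfies*
$$\min(1,\sqrt s\,\chi)\,\delta\lesssim t.$$

*Proof.* Choose $G'$ to minimize $\chi$. A minimizer exists by weak compactness, because the mass of $G'$ differs from 1 by at most $\chi$. Since $G$ has an atom at 0, $\chi>0$.

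Put $p=\int K(\cdot,v)\,d(G'-G)(v)$. Then $\|p\|=\chi$, and $\langle p,p_1\rangle=\int p_1\,d(G'-G)$ for all $p_1\in\mathcal H$. Minimality gives $p\ge0$ on $[t,R]$ and $p=0$ on the support of $G'$, which is therefore finite. List that support as $a\in I^j$, repeating each interior point of $[t,R]$ twice. Then $\Pi_a$ divides $p$.

Let $\Pi=\pm\Pi_a$, with the sign chosen so that $\Pi\ge0$ on $[t,R]$. By (2.4),
$$p(u)=-\Pi(u)\int\kappa_a(u,v)\Pi(v)\,dG(v),\qquad\chi^2=\iint\kappa_a(u,v)\Pi(u)\Pi(v)\,dG\,dG.$$
Evaluate the first identity at a point of $[t,R]$ where $\Pi>0$, and apply Lemma 2.2(b) to both. With $\Pi^-$ the negative part,
$$\int|\Pi|\,dG\lesssim\int\Pi^-\,dG,\qquad\chi\tau_j\lesssim\int|\Pi|\,dG.$$
Thus $\Pi$ is negative somewhere in $[0,t)$, which forces $t$ to be an atom of $G'$. It follows that
$$\Pi=(u-t)\,w\,q^2,$$
where $w=1$ or $w=R-u$, the polynomial $q$ is monic of some degree $k$, and $j=2k+1+\deg w$. Since $1\le w\le R$ on the support of $G$, we obtain
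$$\mathcal B(q)+\sqrt s\,\chi\,\varepsilon_k\lesssim t\int q^2\,dG.\tag{3.1}$$

It remains to control the lower coefficients of $q$. The measure $G''=wG'$ has exactly $k+1$ atoms, namely the zeros $y_0,\dots,y_k$ of $(u-t)q$. Let $r$ be monic of degree $k$ with zeros in $I$. By Lemma 2.2(a), some function $wr^2\psi$ with $\psi\asymp1$ lies in $\mathcal L_a$. It is orthogonal to $p$, so it has the same integral under $G$ and $G'$. Hence
$$\int r^2\,dG\asymp\int r^2\,dG''>0.\tag{3.2}$$
In particular $k<N$.

Let $r_i=\prod_{l\ne i}(u-y_l)$. Lagrange's formula gives $\sum_iP_k(y_i)/r_i(y_i)=1$, so by the Cauchy–Schwarz inequality
$$1\le\int P_k^2\,dG''\cdot\sum_{i=0}^k\Big(\int r_i^2\,dG''\Big)^{-1}.$$
Thus $\int r_i^2dG''\le(k+1)\int P_k^2dG''$ for some $i$. Applying (3.2) to both sides,
$$\int(u-t)^2q^2\,dG\le4R^2\int r_i^2\,dG\lesssim(k+1)h_k.$$
Lemma 2.4(b) and (c), with any $k$-central $c$, now give $\sum_i\varepsilon_i\gamma_i^2\lesssim\varepsilon_k$. Insert $q$ into (1.4) and use (3.1). ∎

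The means are fixed, not sampled from $G$, so closeness of the two mixtures does not by itself give a lower bound. The next lemma supplies the missing step.

**Lemma 3.2.** *For each $R\ge1$ and $\beta>0$ there is $\epsilon>0$ with the following property. Suppose that $\mu_1,\dots,\mu_s\in I$, that $G'$ is a probability measure on $I$, and that $s\int(G'*\phi-f)^2/f\le\epsilon^2$. Then there are random means $\mu_i'$ in the support of $G'$ such that the laws of the randomly permuted observations under $(\mu_i)$ and $(\mu_i')$ are within $\beta$ in total variation.*

*Proof.* On the compact set of pairs of probability measures on $I$, the function $\int|G'*\phi-G*\phi|$ is continuous and vanishes only when $G=G'$. Here it is at most $\epsilon$. Hence $G$ and $G'$ have a coupling whose mean squared difference tends to 0 with $\epsilon$, uniformly. Draw the $\mu_i'$ independently from its conditional distributions given $\mu_i$.

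In the complex space $L^2(f)$ put $g_i=\phi_{\mu_i}/f$ and $d_i=E\phi_{\mu_i'}/f-g_i$. Then $s^{-1}\sum g_i=1$ and $d_i\perp1$. The map $u\mapsto\phi_u/f$ is bounded and Lipschitz on $I$, with constants depending only on $R$. Therefore
$$s^{-1}\sum\|d_i\|^2\le\eta^2,\qquad\Big\|s^{-1}\sum d_i\Big\|^2\le\eta^2/s,\tag{3.3}$$
where $\eta\to0$ as $\epsilon\to0$.

For $\zeta\in\mathbb C$ let $\Psi(\zeta)\in L^2(f^{\otimes s})$ be the symmetrization of $\bigotimes_i(g_i+\zeta d_i)$. The two laws have densities $\Psi(0)$ and $\Psi(1)$ relative to $f^{\otimes s}$. Let $\Gamma$ be the Gram matrix of the vectors $g_i+\zeta d_i$, and let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $\Gamma/s$. If $Y$ is a circular complex Gaussian vector with covariance $\Gamma$, Wick's formula and the arithmetic–geometric mean inequality give
$$\|\Psi(\zeta)\|^2=\frac{\operatorname{per}\Gamma}{s!}=\frac{E\prod|Y_i|^2}{s!}\le\frac{E(s^{-1}\sum|Y_i|^2)^s}{s!}=\sum_{m_1+\dots+m_s=s}\ \prod_i\omega_i^{m_i}.\tag{3.4}$$

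The nonzero $\omega_i$ are also the nonzero eigenvalues of the form $\mathcal Q(T)=s^{-1}\sum|\langle T,g_i+\zeta d_i\rangle|^2$. The densities $\phi_u$, $u\in I$, share a component of mass $\rho=2\Phi(-R)$. Write $\phi_u=\rho\chi_0+(1-\rho)\chi_u'$ with probability densities $\chi_0,\chi_u'$. For $\zeta=0$ and a unit vector $T\perp1$,
$$\mathcal Q(T)=(1-\rho)^2\operatorname{Var}_G\Big(\int T\chi_u'\Big)\le1-\rho.$$

Now let $|\zeta|\le\rho/(4\eta)$. By (3.3), $\mathcal Q(T)\le1-\rho/4$ for every unit $T\perp1$. The cross term of $\mathcal Q$ between such a $T$ and $1$ has modulus at most $\rho/(4\sqrt s)$, and $\mathcal Q(1)=1$. Hence
$$1\le\omega_1\le1+1/s,\qquad\omega_2\le1-\rho/4,\qquad\sum_i\omega_i\lesssim1.$$
So (3.4) is at most $\omega_1^s\prod_{i\ge2}(1-\omega_i)^{-1}\lesssim1$ throughout this disc. Since $\Psi$ is a polynomial in $\zeta$, Schwarz's lemma gives $\|\Psi(1)-\Psi(0)\|\lesssim\eta$. ∎

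**Theorem 3.3.** *For each $M$ and $\beta>0$ there is $c_*>0$ such that, for all $s$ and $n_0$, every symmetric upper limit $U$ of level $\alpha$ satisfies*
$$\Pr_\mu[U<\mu_0+c_*\Delta]\le\alpha+\beta$$
*at every $\mu$ satisfying (1.1) with range at most $M$.*

*Proof.* Assume $M\ge1$ and translate so that $\theta=0$. Take $\epsilon\le1$ from Lemma 3.2 with $\beta/2$ in place of $\beta$. Apply Proposition 3.1 with $t=c_*\delta$. For small $c_*$ we have $t\le1$ and $\sqrt s\,\chi\le\epsilon/2$. Normalizing $G'$ to unit mass at most doubles $\chi$. Lemma 3.2 then supplies means $\mu_i'\ge\theta+c_*\delta$.

Put $\mu_0'=\mu_0+c_*\Delta$. If $c_*\le\min(1,\beta/2)$, then $\mu'$ satisfies (1.1), and the law of $X_0$ changes by at most $\beta/2$ in total variation. Apply (1.2) at $\mu'$, average over $\mu'$, and use the symmetry of $U$. ∎

## 4. A LIMIT THAT ATTAINS THE BOUND

We first construct a limit $W$ for $\theta$ from the treatments alone. Fix $M\ge1$ and two tuning constants $A_1,A_2$. Put $R=2M+2$ and $\ell=\log s/\log\log s$.

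Assign the treatments independently and uniformly to three groups $S_1,S_2,S_3$, and write
$$L_m(p)=\frac3s\sum_{i\in S_m}T_p(X_i).$$
The first group estimates $f$, the second selects a degree and a center, and the third gives the limit.

**Step 1.** Let $\bar x$ be the mean of group 1, let $I_0=[\bar x-M-1,\bar x+M+1]$, and let $F_1(x)=(3/s)\#\{i\in S_1:X_i\le x\}$. Enumerate the finitely supported probability measures with rational atoms and weights. Let $G_0$ be the first one supported in $I_0$ for which the distribution function $F_0$ of $f_0=G_0*\phi$ satisfies $\|F_0-F_1\|_\infty\le s^{-1/3}$. Set $W=\infty$ if $S_1$ is empty, if there is no such $G_0$, or if $\max_{1\le i\le s}|X_i-\bar x|>3\sqrt{\log s}$.

**Step 2.** Run the following stages for $k=0,1,\dots,\lfloor\ell\rfloor$, stopping at the first failure.

- Let $c_k$ be the point of $I_0\cap(k+1)^{-1/2}\mathbb Z$ nearest to $\bar x$ if $k\le1$, and nearest to the average of the zeros of $\hat P_{k-1}$ if $k\ge2$.
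- Compute $\psi_k=\psi_{2k+1,c_k}$ and $\hat\varepsilon_k=\tau_{2k+1}(c_k)/\sqrt s$, with $G_0$ in place of $G$.
- Stage $k$ *succeeds* if the form $q\mapsto L_2(q^2\psi_k)$ is positive definite on polynomials of degree at most $k$, and its minimum over monic $q$ of degree $k$ is at least $A_1\hat\varepsilon_k$. Call the minimizer $\hat P_k$.

If stage 0 fails, set $W=\infty$.

**Step 3.** With $k$ the last successful stage, set
$$W=\max\left\{\min I_0,\ \inf_q\frac{L_3(uq^2\psi_k)+A_2\,\hat\varepsilon_k\,|q|_{k,c_k}^2}{L_3(q^2\psi_k)}\right\}.\tag{4.1}$$
The infimum is over polynomials of degree at most $k$ for which the denominator is positive. It is a sample version of the eigenvalue problem (1.4).

Let $F$ be the distribution function of the true $f$. The checks in Step 1 control variances even when the range exceeds $M$, by the following lemma.

**Lemma 4.1.** *Suppose that $\max_i|\mu_i-\bar x|\le5\sqrt{\log s}$ and $\|F-F_0\|_\infty\le2s^{-1/3}$. If $s$ exceeds a bound depending only on $M$, then*
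$$\int e^{(x-\bar x)^2/1000}\,|f-f_0|\,dx\le s^{-1/10}.\tag{4.2}$$

*Proof.* Since $|(F-F_0)''|\le1$, Taylor's formula gives $\|f-f_0\|_\infty=O(s^{-1/6})$. The region $|x-\bar x|\le8\sqrt{\log s}$ therefore contributes $O(s^{-1/6+0.064}\sqrt{\log s})$. Outside it, both densities are at most $e^{-9(x-\bar x)^2/128}$, and the contribution is $O(s^{-4})$. ∎

**Lemma 4.2.** *Let $I\supseteq I_0$ have length $2R$, let $c\in I$ and $k\le\ell$, and assume (4.2). Compute $\psi=\psi_{2k+1,c}$ and $\hat\varepsilon=\tau_{2k+1}(c)/\sqrt s$ from $G_0$. Let $Z$ be a random linear functional with $EZ(p)^2\le9s^{-1}\int T_p^2f$. For large $s$ there is a random variable $\xi$ with $E\xi^2\lesssim\hat\varepsilon^2$ such that*
$$|Z(q^2\psi)|+|Z((u-t)q^2\psi)|\le\xi\,|q|_{k,c}^2$$
*for all $t\in I$ and all $q$ of degree at most $k$. If $G$ is supported in $I$, the same holds with $G$ in place of $G_0$, without (4.2).*

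*Proof.* Let $j=2k+1$, and let $p_r$ be as in Lemma 2.3. By the Cauchy–Schwarz inequality, the coefficient of $(u-c)^i$ in $q^2$ has modulus at most $\lambda_k^{2k-i}|q|^2$. The asserted inequality therefore holds with $\xi=2\sum_{r=0}^j\lambda_k^r|Z(p_r)|$. By Lemma 2.3 and (4.2),
$$(E\xi^2)^{1/2}\le6\hat\varepsilon\sum_{r=0}^j\lambda_k^r\Big\{(e/j)^{r/2}+\frac{C^js^{-1/20}}{\sqrt{r!}}\Big\}.$$
The first terms have a bounded sum, because $\lambda_k^2e/j\to e/200$. The second terms sum to at most $C^js^{-1/20}$ with a larger $C$, and this is $o(1)$ because $j=o(\log s)$. When $G$ replaces $G_0$, the second terms are absent. ∎

**Proposition 4.3.** *Given $M\ge1$ and $\beta>0$, there are constants $A_1,A_2,A_3,s_0$ such that, for $s\ge s_0$,*

(a) *$\Pr_\mu[W<\theta]\le\beta$ for every $\mu$;*

(b) *$\Pr_\mu[W>\theta+A_3\delta]\le\beta$ for every $\mu$ of range at most $M$.*

*Proof.* Apply Hoeffding's inequality at $s$ quantiles of $F$, and use the normal tail bound. With probability $1-o(1)$, uniformly in $\mu$,
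$$\|F_1-F\|_\infty\le\tfrac12s^{-1/3},\qquad\max_{i\ge1}|X_i-\mu_i|\le2\sqrt{\log s}.$$
Let $\mathcal E$ be the event that $G_0$ exists and (4.2) holds. It is determined by group 1. By Lemma 4.1, the probability that the checks of Step 1 are passed while $\mathcal E$ fails is $o(1)$.

(a) Suppose that $\mathcal E$ holds and $W<\theta$. Then $\theta>\min I_0$, while (4.2) gives $\theta\le\int xf\le\max I_0+1$. So $\theta\in I=[\bar x-R,\bar x+R]$. By (4.1), some $q$ satisfies
$$L_3((u-\theta)q^2\psi_k)<-A_2\hat\varepsilon_k|q|^2.$$
Condition on the assignment and on groups 1 and 2. This fixes $k$, $c_k$ and $\psi_k$. For every $q$, the conditional mean of the left side is nonnegative, because $\psi_k>0$ on all of $\mathbb R$. Apply Lemma 4.2 to $L_3$ minus its conditional mean. We find that $\Pr[W<\theta]\le CA_2^{-2}+o(1)$. Choosing $A_2$ large proves (a).

(b) Take $I=[\theta-R,\theta+R]$. Let $\mathcal E'$ be the event that $\mathcal E$ holds and $\operatorname{supp}G\subseteq I_0\subseteq I$. It too is determined by group 1. With probability $1-o(1)$, $\mathcal E'$ holds and the checks of Step 1 are passed.

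On $\mathcal E'$, apply (4.2) and Lemma 2.3 with $r=0$, once for $G$ and once for $G_0$. For $k\le\ell$, each of the two optimal estimators in (2.2) with $j=2k+1$ then has comparable second moments under $f$ and $f_0$. Hence $\hat\varepsilon_k\asymp\varepsilon_k$, whatever the center in $I$.

*Comparison of $L_m$ with $G$.* Fix $k\le\ell$ and $c\in I$. Let $\psi$ and $\psi^*$ denote $\psi_{2k+1,c}$ computed from $G_0$ and from $G$ respectively. Let $\tilde G$ put mass $3/(2s)$ at each $\mu_i$ with $i\notin S_1$.

Given group 1, the functionals $L_m(p)-\int p\,d\tilde G$, $m=2,3$, are centered, and Lemma 4.2 applies to them with $\psi$. The functional $\int p\,d(\tilde G-G)$ is centered unconditionally, and the lemma applies to it with the nonrandom $\psi^*$. By (2.6), $\psi\asymp\psi^*\asymp1$ on $I$. Hence on $\mathcal E'$,
$$C_2^{-1}\int P\,dG-\Xi_{k,c}|q|^2\le L_m(P\psi)\le C_2\int P\,dG+\Xi_{k,c}|q|^2\tag{4.3}$$
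for $m=2,3$, all $q$ of degree at most $k$, and both $P=q^2$ and $P=(u-\theta)q^2$. Here $E[\Xi_{k,c}^2;\mathcal E']\lesssim\varepsilon_k^2$. The constant $C_2\ge1$ comes from (2.6) alone. We now fix $C_1=11C_2R$ in the definition of a central point.

*A simultaneous bound.* Let $k^*$ be the least $k$ with $\nu_k\le1$. For large $s$, Lemma 2.1(c) and $h_k\le R^{2k}$ give $1\le k^*\le\min(N,\ell)$. By (2.7),
$$4^{k^*-k}\lesssim1+\nu_k\qquad(k\le k^*).\tag{4.4}$$
For each $k$, the $k$-central points of the grid $(k+1)^{-1/2}\mathbb Z$ form a nonrandom set of bounded size. By Chebyshev's inequality we can choose $A_0\ge1$ so that, apart from a subset of $\mathcal E'$ of probability at most $\beta/2$,
$$\Xi_{k,c}\le A_0\,2^{k^*-k}\varepsilon_k\tag{4.5}$$
for all $k\le k^*$ and all these points $c$. From here on the argument is deterministic.

*The stages.* Suppose that stage $k\le k^*$ is reached and $c_k$ is $k$-central. Centrality is automatic for $k\le1$. By (4.4) and (4.5), $\Xi_{k,c_k}\lesssim A_0\varepsilon_k\sqrt{1+\nu_k}$. So by Lemma 2.4(a) there is $\nu_*>1$, depending only on $A_0$ and $R$, such that $\nu_k\ge\nu_*$ implies
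$$(2C_2)^{-1}\int q^2dG\le L_m(q^2\psi_k)\le2C_2\int q^2dG\qquad(\deg q\le k,\ m=2,3).\tag{4.6}$$

If stage $k$ succeeds, then (4.3) with $q=P_k$ gives $A_1\lesssim A_0(1+\nu_k)$. Choose $A_1$ so large that this forces $\nu_k\ge\nu_*$. Then $k<k^*$, and (4.6) gives $\int\hat P_k^2dG\le4C_2^2h_k$.

For $k\ge1$, the coefficient of $P_{k-1}$ in $\hat P_k$ therefore has modulus at most $2C_2R$. Up to sign, this coefficient is the difference between the sums of the zeros of $\hat P_k$ and $P_k$. Since $\Sigma_k/k\in I_0$, we get
$$|c_{k+1}-\Sigma_k/k|\le4C_2R/k+(k+2)^{-1/2}.$$
Since $\Sigma_{k+1}-\Sigma_k=\alpha_k\in I$, it follows that
$$|(k+1)c_{k+1}-\Sigma_{k+1}|\le8C_2R+\sqrt{k+2}+2R.$$
Thus $c_{k+1}$ is $(k+1)$-central. By induction, every stage reached has $k\le k^*$ and a $k$-central center.

Conversely, (4.6) shows that a stage succeeds whenever $\nu_k\ge\max(\nu_*,CA_1)$. In particular stage 0 succeeds for large $s$.

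*The value of $W$.* Let $k$ be the last successful stage, and now allow constants to depend on $A_0,A_1,A_2$. Stage $k+1$ is reached and fails, so $\nu_{k+1}\lesssim1$. By (4.4), $k^*-k\lesssim1$, and so $\Xi_{k,c_k}\lesssim\varepsilon_k$. Since $\min I_0\le\theta$, (4.1), (4.3) and (4.6) give
$$W-\theta\lesssim\frac{\mathcal B(q)+\varepsilon_k|q|^2}{\int q^2dG}\lesssim\frac{\mathcal B(q)+\varepsilon_k\gamma_k^2}{\int q^2dG}$$
for every nonzero $q$ of degree at most $k$. The second inequality uses Lemma 2.4(b) and $\varepsilon_k\le h_k$. Lemma 2.5 now gives $W-\theta\lesssim\delta$. ∎

**Theorem 4.4.** *For each $\alpha\in(0,1)$, $s$ and $n_0$ there is a symmetric randomized upper limit $U$ of level $\alpha$ with the following property. For each $M$ and $\beta>0$ there is $C_*=C_*(M,\alpha,\beta)$, independent of $s$ and $n_0$, such that*
$$\Pr_\mu[U>\mu_0+C_*\Delta]\le\beta$$
*at every $\mu$ satisfying (1.1) with range at most $M$.*

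*Proof.* For $l=1,2,\dots$, let $W_l$ and $s_0(l)\ge l$ come from Proposition 4.3 with range $l$ and error probability $\alpha2^{-l-1}$. With $z=\Phi^{-1}(1-\alpha/4)$, set
$$U=\min\Big\{X_0+\frac z{\sqrt{n_0}},\ \ \frac1s\sum_{i=1}^sX_i+\frac z{\sqrt s},\ \ \min_{l:\,s_0(l)\le s}W_l\Big\},$$
omitting the first term if $n_0=0$. The error probabilities sum to at most $\alpha$, so (1.2) holds.

Given $M$ and $\beta$, fix $l\ge M$ with $2^{-l}\le\beta$. If $\Delta=n_0^{-1/2}$, the first term gives the claim. Otherwise, if $s\ge s_0(l)$, the term $W_l$ gives it. If $s<s_0(l)$, then (2.7) bounds $\delta$ below by a constant, and the second term suffices. ∎

## 5. CONSISTENCY CONDITIONS AND EXAMPLES

Let $n_0=n_0^{(s)}$ and $\mu=\mu^{(s)}$ now depend on $s$. Say that a sequence of possibly randomized estimators $\tilde\mu_0^{(s)}$ has *no downward drift* if, for every $\epsilon>0$,
$$\sup_\mu\Pr_\mu[\tilde\mu_0^{(s)}<\mu_0-\epsilon]\to0,$$
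where the supremum is over (1.1).

**Theorem 5.1.** *Let $\mu^{(s)}$ satisfy (1.1) and have bounded range. There are symmetric estimators with no downward drift that are consistent along $\mu^{(s)}$ if and only if $\Delta\to0$.*

*Proof.* If $\Delta\to0$, use Theorem 4.4 with $\alpha=\beta$ tending to 0 so slowly that $C_*\Delta\to0$.

Conversely, $\tilde\mu_0^{(s)}+\epsilon$ is an upper limit of level $1/4$ for large $s$. By Theorem 3.3, it is at least $\mu_0+c_*\Delta$ with probability at least $1/2$. Consistency forces $\limsup c_*\Delta\le\epsilon$, and $\epsilon$ is arbitrary. ∎

The next theorem shows that the bound on the range is essential. Without it, every limit is beaten somewhere by an unbounded factor. The mechanism resembles Hartigan's (1985) example of an unbounded likelihood ratio for normal mixtures.

**Theorem 5.2.** *Let $n_0=0$, let $M_s\to\infty$, and let $U_s$ be any upper limits of level $\alpha\in(0,1)$. There are configurations $\mu^{(s)}$ of range at most $M_s$, and symmetric upper limits $U_s'$ of level $\alpha$, such that under $\mu^{(s)}$*
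$$U_s'-\mu_0\to0\ \text{ in probability},\qquad\liminf\Pr[U_s-\mu_0\ge1]\ge1-\alpha.$$

*Proof.* Fix a large integer $m$. Put $a^2=\frac12\log m$, $v_l=lm$ and $d_l=\lfloor a\sqrt s\,e^{-v_l^2/2}\rfloor$ for $l=1,\dots,m$. In the $l$th configuration, $\mu_0$ and $d_l$ randomly chosen treatment means equal $-v_l$, and the other means are 0.

Let $\mathcal R_l$ be its likelihood ratio against $\mu=0$. The overlap of two such random sets is hypergeometric, so its moment generating function is at most the binomial one. This gives
$$E_0\mathcal R_l\mathcal R_{l'}\le\exp\{d_ld_{l'}e^{v_lv_{l'}}/s\}\le\exp\{a^2e^{-(v_l-v_{l'})^2/2}\}.$$
The average of the $\mathcal R_l$ thus has variance at most $m^{-1/2}+\exp(a^2e^{-m^2/2})-1$, which tends to 0 as $m\to\infty$. Since $\Pr_0[U_s\ge0]\ge1-\alpha$, there are an $l$ and a choice of positions for which $\Pr[U_s\ge0]\ge1-\alpha-o_m(1)$. At that configuration $\mu_0=-v_l\le-1$.

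To construct $U_s'$, write $v=v_l$, $t=-v+a^{-1/2}$ and $p(u)=(u-t)u^2e^{-vu}$. Then $T_p$ is a cubic polynomial times $e^{-vx}$. By (2.1), $\|p\|_0\le Cv^2e^{v^2/2}$ with $C$ absolute. Set $U_s'=t$ if all three of the following hold, and $U_s'=\infty$ otherwise:

- the empirical distribution function of the $X_i$ is uniformly within $s^{-1/3}$ of $\Phi$;
- $\max_i|X_i|\le3\sqrt{\log s}$;
- $s^{-1}\sum T_p(X_i)<-2\|p\|_0/\sqrt{\alpha s}$.

Consider any $\mu$. If the hypotheses of Lemma 4.1 fail with $\bar x=0$ and $f_0=\phi$, then the first two conditions hold together with probability $o(1)$, uniformly. If the hypotheses hold, then $\int T_p^2f\le2\|p\|_0^2$ for large $s$. When $\mu_0>t$ every $p(\mu_i)$ is nonnegative, so Chebyshev's inequality shows that $U_s'$ has level $\alpha$ for large $s$.

At the chosen configuration the first two conditions hold with probability $1-o(1)$. For large $s$, the mean of $s^{-1}\sum T_p(X_i)$ is
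$$-(d_l/s)\,a^{-1/2}v^2e^{v^2}\le-(2C)^{-1}\sqrt a\,\|p\|_0/\sqrt s.$$
Hence $U_s'=\mu_0+a^{-1/2}$ with probability $1-o_m(1)-o(1)$. Finally let $m\to\infty$ sufficiently slowly, keeping $m^2\le M_s$. ∎

We close by evaluating $\delta$. Table 5.1 shows that it depends on the whole configuration, and not only on the number of means at the minimum.

**Table 5.1.** The order of $\delta$. Here $0<\pi_s\le1/2$ and $\ell=\log s/\log\log s$.

| Treatment means | $\delta$ |
|---|---|
| All equal | $s^{-1/2}$ |
| A fraction $\pi_s$ at 0, the rest at 1 | $\min\{1,\ (\pi_s\sqrt s)^{-1}\}$ |
| A fraction $\pi_s$ at 0, the rest equally spaced on $[1,4]$ | $\min\{1,\ \pi_s^{-1}3^{-(1+o(1))\ell}\}$ |
| Equally spaced on $[0,1]$ | $\ell^{-2}$ |

The first row is immediate from (1.4). In the second, the choices $q=1$ and $q=1-u$ give the upper bound. For the lower bound, the numerator in (1.4) is $\gtrsim q(1)^2+\gamma_1^2/\sqrt s$ and the denominator is $\lesssim q(1)^2+\pi_s\gamma_1^2$.

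For the last two rows, let $x_k=\min_{\deg q\le k}\mathcal B(q)/\int q^2dG$. By Markov's inequality for derivatives, the average of a nonnegative polynomial of degree $O(\ell)$ over the equally spaced points is comparable to its integral. Hence $h_k=e^{O(k)}$ for $k\le\ell$, and Lemma 2.1(c) gives
$$\log\nu_k=\tfrac12\log s-k\log(k+1)+O(k+1).$$
Fix a small $\eta>0$ and put $k_\pm=\lfloor(\frac12\pm\eta)\ell\rfloor$. For large $s$, Lemma 2.5 and (1.4) give
$$x_{k_+}\lesssim\delta\le x_{k_-}+s^{-\eta/2}.$$
In the fourth row, $x_k\asymp k^{-2}$ by the location of the extreme zeros of the Legendre polynomials. In the third, $x_k\asymp\min\{1,\pi_s^{-1}\min_q\int_1^4q^2/q(0)^2\}$. The inner minimum is $3^{-2k(1+o(1))}$, by the growth of the Legendre polynomials outside their interval.

**Remark 5.1.** Suppose that the range is at most a fixed $M$, and that $G[\theta,\theta+\eta]\ge e^{-o(\ell)}$ for every $\eta>0$. Then $\delta\to0$. To see this, take $q=(1-(u-\theta)/M)^k$ with $k=\lfloor\ell/4\rfloor$, reduced modulo $P_N$ if necessary. By (2.9) on a fixed circle, $|\gamma_i|\le C^k$, so $\sum\varepsilon_i\gamma_i^2\le s^{-1/4+o(1)}$. For $\eta<M/2$,
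$$\int q^2dG\ge(1-\eta/M)^{2k}e^{-o(\ell)},\qquad\mathcal B(q)\le2\eta\int q^2dG+M(1-2\eta/M)^{2k}.$$
Hence $\limsup\delta\le2\eta$.

In the Kiefer–Wolfowitz formulation considered by [CP] (2007), the differences $\mu_i-\mu_0$ are independent and identically distributed. If their support is bounded and contains 0, the condition above holds almost surely and $\theta\to\mu_0$. Thus $\Delta\to0$ almost surely, even with no control observations. ∎

**Remark 5.2.** The configuration $\mu_0=\mu_1=\dots=\mu_s$ is least favorable for the bias of the MLE. By (2.7) and Table 5.1 it is, in order of magnitude, the most favorable configuration of bounded range for the information in the data. With $n_0$ fixed and positive, the MLE diverges there, while the limit of Theorem 4.4 lies in $[\mu_0,\mu_0+C_*s^{-1/2}]$ with probability at least $1-\alpha-\beta$. ∎
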